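\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,tikz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\intercal}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Range maps reveal biotic interactions along two environmental gradients, but never along one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether distribution data can tell the effects of species interactions from those of the environment is an old question, and the prevailing answer is negative. We study it for the equilibria of the Lotka--Volterra model, when the responses to the environment are unknown smooth functions and only the species ranges are observed.

We determine exactly which interaction matrices are compatible with a given range map. Along one gradient, all of them are. Along two gradients, the information lies in the angles at which range borders cross. Our main theorem states that if the ranges and their complements are connected, and no two ranges are nested or cover the region, these angles determine every normalised coefficient of a symmetric interaction matrix between co-occurring species. It needs no covariate, no known metanetwork and no weak-interaction assumption. Nested ranges leave an ambiguity that we describe completely.

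For directed interactions, two gradients can leave the orientation of feedback loops undetermined. Three gradients determine the whole matrix, under explicit conditions on the map. Finally, for twice differentiable responses and $L$ noisy presence--absence records, the optimal error for symmetric interactions is $L^{-1/3}$, up to a logarithmic factor.
\end{abstract}

\section*{Introduction}

A species may be missing from a site because the site does not suit it, or because of the other species that live there. Community ecologists have tried to distinguish these causes since Diamond (1975) and Connor and Simberloff (1979). Recent syntheses conclude that co-occurrence is poor evidence of interaction (Blanchet et al., 2020; Poggiato et al., 2021). The basic obstacle is that environmental responses are unknown, and flexible responses can absorb almost any pattern.

Ohlmann et al.\ (2021) approach the problem with two additional inputs, a known metanetwork and quadratic environmental responses. Their model ELGRIN then estimates an overall effect of interactions. On Lotka--Volterra communities simulated along one gradient, it detected competition but hardly detected mutualism. They observed that different interactions might lead to the same distributions even when the equilibrium is unique, and left open which processes can be recovered. Godsoe et al.\ (2017) likewise found that different interaction types often give the same range limit. Positive results use richer data, such as time series (Remien et al., 2021) or abundances under perturbation (Liang, 2026), or aim at summary statistics of the interactions (Barbier et al., 2025).

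In this article, we answer the identifiability question for Lotka--Volterra communities with a unique equilibrium. The starting point is that a smooth environment produces smooth range borders, whereas an interaction puts a corner in the border of one species where it crosses the border of the other. Along one gradient borders do not cross, and nothing can be learnt. Along two gradients each crossing reveals a net interaction, which mixes the direct effect with indirect effects through all resident species. The main task is to undo this mixing.

Some ingredients have precedents in other fields. Schreinemakers' rules constrain the angles at which boundaries meet in phase diagrams (Hillert, 2008). Rolnick and K\"ording (2020) recover feed-forward rectifier networks from the bends of their activation boundaries. In their setting the inputs are known and enter linearly, whereas our system has feedback and unknown nonlinear inputs. Positive definite matrices can be parametrised by partial correlations on a vine (Bedford and Cooke, 2002), or by minors on a rhombus tiling (Kenyon and Pemantle, 2014). The latter corresponds to borders that cross exactly once per pair, with a suitable orientation. Our reconstruction uses a different argument and allows any number of crossings per pair, including none.

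We first describe the model, then state the results and discuss their scope. All proofs are in Appendix S1.

\section*{Material and methods}

\subsection*{Species data and community dynamics}

We consider $n$ species and a connected open set $\Omega\subset\R^d$ of locations. A location $w$ may be a geographic position or a vector of $d$ environmental variables. At $w$, abundances follow
\begin{equation}\label{eq:LV}
\frac{dN_i}{dt}=N_i\Big(r_i(w)-\sum_j C_{ij}N_j\Big).
\end{equation}
The growth rates $r:\Omega\to\R^n$ are continuously differentiable and otherwise unknown. A coefficient $C_{ij}>0$ means that $j$ harms $i$.

We assume that $C$ is a \emph{P-matrix}, that is, all its principal minors are positive. Write $z^\pm=\max(\pm z,0)$ coordinatewise. Samelson et al.\ (1958) showed that $C$ is a P-matrix if and only if
\[
\Phi_C(z)=Cz^+-z^-
\]
is a bijection of $\R^n$. Being piecewise linear, $\Phi_C$ is then bi-Lipschitz. Put $z(w)=\Phi_C^{-1}(r(w))$. The vector $z^+(w)$ is the unique equilibrium of \eqref{eq:LV} that no absent species can invade. It attracts all positive solutions when $C+C^\tp$ is positive definite (Takeuchi, 1996), and so in particular when $C$ is symmetric.

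The \emph{range} of species $i$ is $R_i=\{z_i>0\}$, and we write $A_i=\{z_i<0\}$. We set
\[
S(w)=\{i:z_i(w)>0\},\qquad B(w)=\{i:z_i(w)=0\}.
\]
The sets $S(w)$ are the \emph{communities}. Our data are the \emph{range map} $w\mapsto S(w)$. Two species \emph{co-occur} if their ranges intersect.

\subsection*{Net interactions and identifiability}

\paragraph{Model description}
We write $C_S$ for the principal submatrix on $S$. For $i,j\notin S$, define
\[
C^S_{ij}=C_{ij}-C_{iS}C_S^{-1}C_{Sj},\qquad g^S_i=r_i-C_{iS}C_S^{-1}r_S .
\]
The Schur complement $C^S$ is again a P-matrix. For $i\ne j$, put
\[
a^S_{ij}=\frac{C^S_{ij}}{\sqrt{C^S_{ii}C^S_{jj}}},\qquad \kappa^S_{ij}=a^S_{ij}a^S_{ji}<1 .
\]

\begin{defn}[Regular system]\label{def:reg}
The system $(C,r)$ is regular if, at every $w$, the gradients of the functions $g_i^{S(w)}$, $i\in B(w)$, are linearly independent.
\end{defn}

By Sard's theorem, if $r$ is infinitely differentiable then $(C,r+b)$ is regular for almost every constant $b\in\R^n$. Some condition of this kind is unavoidable. Every open set is the positivity set of a smooth function, so degenerate growth rates can imitate any map without interactions.

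In a regular system $|B(w)|\le d$, and the border of $R_i$ is $\{z_i=0\}$ (Lemma~\ref{lem:local}). A point with $B(w)=\{i,j\}$ and $S(w)=S$ is a \emph{crossing of type} $(ij|S)$.

\begin{defn}[Equivalence and compatibility]
Two matrices are equivalent, written $M\sim M'$, if $M'=D_1MD_2$ for positive diagonal matrices $D_1,D_2$. A P-matrix $C'$ is compatible with a map if some regular system $(C',r')$ has that map.
\end{defn}

The systems $(C,r)$ and $(D_1CD_2,D_1r)$ have the same map, so at best $C$ can be recovered up to equivalence.

\paragraph{Model interpretation}
The coefficient $a^S_{ij}$ is the overall effect of $j$ on $i$ once the residents $S$ have adjusted (Table~\ref{tab}). For two competitors alone, $\sqrt{\kappa^\emptyset_{ij}}$ is their niche overlap (Chesson, 2018). If a symmetric $C$ is read as a covariance matrix, $a^S_{ij}$ is the partial correlation of $i$ and $j$ given $S$.

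\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Quantity & Ecological interpretation\\
\hline
$r_i(w)$ & Response of species $i$ to the environment\\
$C_{ij}$ & Direct effect of $j$ on $i$\\
$z_i(w)$ & Abundance if positive, invasion growth rate otherwise\\
$g_i^S(w)$ & Growth rate of $i$ when rare among the residents $S$\\
$a^S_{ij}$ & Normalised net effect of $j$ on $i$ among the residents $S$\\
$\kappa^S_{ij}$ & Strength of the net feedback between $i$ and $j$\\
\hline
\end{tabular}
\caption{Variables and parameters.}\label{tab}
\end{table}

\section*{Results}

\subsection*{The information contained in a range map}

\begin{thm}[Compatible matrices]\label{thm:all}
Let $(C,r)$ be regular. A P-matrix $C'$ is compatible with its map if and only if
\[
(C')^{S(w)}_{B(w)}\sim C^{S(w)}_{B(w)}\qquad\text{for every }w\in\Omega .
\]
The growth rates $r'$ can then be chosen as many times differentiable as $r$.
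\end{thm}

At a crossing in the plane, let $\psi_i$ be the angle occupied by $R_i$, and $\theta_i$ the angle occupied by $R_i\setminus R_j$. Define $\psi_j$ and $\theta_j$ in the same way (Figure~\ref{fig}).

\begin{coro}[One and two gradients]\label{cor}
Let $(C,r)$ be regular.
\begin{enumerate}
\item[(a)] If $d=1$, or more generally if no two borders meet, every P-matrix is compatible with the map.
\item[(b)] If $d=2$, a P-matrix is compatible if and only if it gives the same value of $\kappa^S_{ij}$ and the same signs of $a^S_{ij}$ and $a^S_{ji}$ as $C$, for every crossing type $(ij|S)$. These quantities are read from the map by
\begin{equation}\label{eq:angle}
\kappa^S_{ij}=\frac{\sin\psi_i\,\sin\psi_j}{\sin\theta_i\,\sin\theta_j},
\qquad \operatorname{sign}a^S_{ij}=\operatorname{sign}\sin\psi_i .
\end{equation}
\end{enumerate}
\end{coro}

A range thus has a convex corner where it meets the border of a net competitor, and a reflex corner where it meets the border of a net facilitator. These local readings remain valid for nonlinear dynamics and for interactions that vary in space (Remark~\ref{rem:nonlin}).

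\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[very thick] (-30:2.5)--(0,0)--(120:2.5);
\draw[very thick,dashed] (60:2.5)--(0,0)--(210:2.5);
\node at (15:1.8) {$S\cup\{i\}$};
\node at (90:2.1) {$S\cup\{i,j\}$};
\node at (165:1.8) {$S\cup\{j\}$};
\node at (270:1) {$S$};
\end{tikzpicture}
\caption{A crossing of the borders of $i$ (solid) and $j$ (dashed). Here $\theta_i=\theta_j=90^\circ$ and $\psi_i=\psi_j=150^\circ$, so the species compete and $\kappa^S_{ij}=1/4$.}\label{fig}
\end{figure}

\subsection*{Recovering symmetric interactions}

Symmetric matrices arise from competition for resources (MacArthur, 1970) and are the natural counterpart of an undirected metanetwork. For them, \eqref{eq:angle} gives $a^S_{ij}$ itself. However, the resident set $S$ changes from one crossing to the next and may contain most of the species. A topological condition is enough to recover the direct effects.

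\begin{defn}[Simple map]
A map is simple if every $R_i$ and every $A_i$ is non-empty and connected, and $A_i\cap A_j\neq\emptyset$ for all $i,j$.
\end{defn}

In words, each range is in one piece, encloses no hole and does not split the region, and no two ranges together cover the region.

\begin{thm}[Symmetric interactions]\label{thm:sym}
Let $\Omega$ be simply connected, and let $(C,r)$ be a regular system with a simple map and a symmetric matrix $C$. A symmetric positive definite matrix $C'$ is compatible with the map if and only if
\[
C'_{ij}=(Q^\tp CQ)_{ij}\qquad\text{whenever }R_i\cap R_j\ne\emptyset,
\]
for some matrix $Q$ with positive diagonal such that $Q_{kj}=0$ unless $R_j\subset R_k$.

In particular, suppose that no range is contained in another. Among symmetric matrices, the map then determines $C_{ij}/\sqrt{C_{ii}C_{jj}}$ if and only if $i$ and $j$ co-occur.
\end{thm}

The theorem holds for every positive definite $C$, whatever the signs and strengths of its entries. The metanetwork among co-occurring species is part of what is recovered, and the reconstruction only requires solving linear equations (Remark~\ref{rem:algo}). The last assertion also holds within the class of matrices with $\epsilon_iC_{ij}=\epsilon_jC_{ji}$ for given signs $\epsilon_i=\pm1$, which describes food webs with two trophic levels.

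For example, suppose that a map of three species shows $a^\emptyset_{12}=a^\emptyset_{23}=1/2$ and $a^{\{2\}}_{13}=-1/3$. With unit diagonal,
\[
C_{13}=C_{12}C_{23}+a^{\{2\}}_{13}\sqrt{(1-C_{12}^2)(1-C_{23}^2)}=0 .
\]
The apparent facilitation between species $1$ and $3$ is entirely due to their common competitor.

No condition in the definition of a simple map can be dropped. In each of the following maps, two species co-occur and are not nested, yet Corollary~\ref{cor}(a) applies:
\begin{itemize}
\item $R_1$ consists of two discs, one inside the disc $R_2$ and one outside it;
\item the communities form parallel stripes $\emptyset,\{1\},\{1,2\},\{2\},\emptyset$;
\item the communities form parallel stripes $\{1\},\{1,2\},\{2\}$.
\end{itemize}

\subsection*{Recovering directed interactions}

We now allow arbitrary P-matrices. The \emph{border complex} of a map has the species as vertices. It has an edge for any two borders with a common point, and a triangle for any three.

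\begin{thm}[Directed interactions]\label{thm:dir}
Let $(C,r)$ be regular.
\begin{enumerate}
\item[(a)] Let $d=2$. Suppose that the border of species $1$ crosses every other border, and that any two other borders cross both inside and outside $R_1$. Unless $C$ belongs to a fixed Lebesgue null set, only finitely many equivalence classes are compatible with the map.
\item[(b)] For every $n\ge3$ there is a non-empty open set of matrices $C$ such that $C^\tp\not\sim C$, although $C^\tp$ is compatible with every planar map of $C$.
\item[(c)] Let $d\geq3$, let $\Omega$ be simply connected, and let the map be simple with no nested ranges. Suppose that any two borders meet in a connected or empty set, that each component of the border complex is simply connected, and that $(a^S_{ij},a^S_{ji})\neq(0,0)$ at every crossing. Then for every compatible $C'$ there are positive numbers $\lambda_i,\mu_j$ with $C'_{ij}=\lambda_iC_{ij}\mu_j$ whenever $R_i\cap R_j\neq\emptyset$.
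\end{enumerate}
\end{thm}

The condition on the border complex in (c) holds when any three borders meet, and the conclusion is then $C'\sim C$. Equal balls with nearby centres in general position give the typical pattern. The non-vanishing condition holds for almost every $C$.

\subsection*{Inference from a finite survey}

Let $\Omega=(-1,1)^2$. We survey $L$ independent uniform sites. Given its location, each presence--absence record is wrong with probability at most $\eta<1/2$, and errors at different sites are independent. Let $\Theta_K$ be the class of systems such that:
\begin{enumerate}
\item[(i)] $C$ is symmetric, with unit diagonal and eigenvalues at least $1/K$;
\item[(ii)] $r$ is twice continuously differentiable, and $r$ and these derivatives are bounded by $K$;
\item[(iii)] at every $w$, with $S=\{i:z_i(w)>1/K\}$ and $B=\{i:|z_i(w)|\le1/K\}$, the differential of $g^S_B$ has a right inverse of norm at most $K$;
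\item[(iv)] the map is simple, has no nested ranges, and each of its crossing types occurs at distance at least $1/K$ from $\partial\Omega$.
\end{enumerate}
Condition (iii) is a quantitative form of regularity.

Put $\delta=c_0\log L/L$. Call $(C',r')\in\Theta_K$ \emph{admissible} if it passes the following test for every species $k$ and every triangle of area at least $\delta$. If the triangle lies in $R'_k$ (respectively $A'_k$), a strict majority of its sites record $k$ as present (respectively absent).

\begin{thm}[Optimal rate]\label{thm:rate}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There are $c_0,c_1,L_0$, depending only on $n,K,\eta$, such that the following holds for $L\ge L_0$ and every true system in $\Theta_K$. With probability at least $1-1/L$, the true system is admissible and every admissible system satisfies
\[
|C'_{ij}-C_{ij}|\le c_1(\log L/L)^{1/3}\qquad\text{whenever }R_i\cap R_j\ne\emptyset .
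\]
\item[(b)] If $K$ is large enough, there is $c_2>0$ with the following property for all large $L$. Even without recording errors, every estimator of $C_{12}$ errs by at least $c_2L^{-1/3}$ with probability at least $1/4$, for some system of $\Theta_K$ in which species $1$ and $2$ co-occur.
\end{enumerate}
\end{thm}

\section*{Discussion}

In the Lotka--Volterra model, the possibility of separating interactions from the environment depends on the number of gradients. Along one gradient, competition, mutualism and no interaction explain the same ranges equally well. A method that distinguishes them must rely on an assumed shape of the responses, or on information about abundance. The simulations of Ohlmann et al.\ (2021) contain both, since they use Gaussian responses and draw presences according to abundance. Along two gradients, smoothness and regularity suffice, and the environment need not be measured.

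The information is geometric. Any pattern of overlapping ranges can be produced by any interaction matrix, after bending the borders near their crossings (Remark~\ref{rem:real}). Knowing which communities occur therefore says nothing about $C$. This agrees with the negative conclusions on co-occurrence, and it suggests placing survey effort where range limits cross.

Our results concern sharp borders at equilibrium. Dispersal, demographic noise and abrupt changes of habitat will blur or imitate corners, and we have not quantified these effects. The global theorems require constant interactions and a unique equilibrium. The estimator of Theorem~\ref{thm:rate} establishes the attainable rate, but we do not claim that it is efficient to compute, and we have not tested it on field data. For directed interactions in the plane, it remains open which maps leave transposition as the only ambiguity.

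\appendix
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theequation{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large Appendix S1}\end{center}

\section{Mathematical details on the model}

\subsection{The map near a point}

In this subsection we fix $w_0$ and write $S=S(w_0)$, $B=B(w_0)$, $M=C^S_B$, $g=g^S_B$ and $G=Dg(w_0)$. Primes refer to a second system.

\begin{lem}[Local structure]\label{lem:local}
Suppose that $G$ is onto. Near $w_0$ the system is regular, the signs of $z_k$ for $k\notin B$ are constant, and
\begin{equation}\label{eq:local}
\Phi_M(z_B(w))=g(w).
\end{equation}
Every sign pattern in $\{-,0,+\}^B$ is taken by $z_B$ in every neighbourhood of $w_0$.
\end{lem}

\begin{proof}
The signs outside $B$ are constant by continuity. The equation $r=\Phi_C(z)$ then gives
\[
r_S=C_Sz_S+C_{SB}z_B^+,\qquad r_B=C_{BS}z_S+C_Bz_B^+-z_B^- .
\]
Eliminating $z_S$ yields \eqref{eq:local}. Since $g$ is a submersion near $w_0$ and $\Phi_M$ is a homeomorphism, $z_B$ is an open map there, so all sign patterns occur. For $U\subset B$ and $i\in B\setminus U$ we have $g_i^{S\cup U}=g_i-M_{iU}M_U^{-1}g_U$. These functions have independent gradients near $w_0$, which gives regularity.
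\end{proof}

It follows that $\partial R_i=\{z_i=0\}$ in a regular system. The map therefore determines $B(w)$ and the sets $A_i$.

\begin{lem}[Tangent cones]\label{lem:cone}
If two regular systems have the same map near $w_0$, then $M'\sim M$ and $G'=DG$ for a positive diagonal matrix $D$.
\end{lem}

\begin{proof}
For $U\subset B$, let $\Gamma_U$ be the image under $\Phi_M$ of the closed orthant whose positive directions are $U$. Let $E_U$ be the set of vectors $v$ such that $S(w_0+tv)=S\cup U$ for all small $t>0$. By \eqref{eq:local},
\[
G^{-1}(\operatorname{int}\Gamma_U)\subset E_U\subset G^{-1}(\Gamma_U).
\]
As $G$ is onto, the closure of $E_U$ is $G^{-1}(\Gamma_U)$. This cone thus depends only on the map.

The cone $\Gamma_\emptyset$ is the negative orthant, so $\ker G$ is the largest subspace contained in $G^{-1}(\Gamma_\emptyset)$. Hence $\ker G'=\ker G$. We get $G'=DG$ for an invertible matrix $D$, and $D\Gamma_U=\Gamma'_U$ for all $U$.

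Since $\Phi_M$ is injective, $\bigcap_{U\not\ni k}\Gamma_U$ is the ray spanned by $-e_k$, and $\bigcap_{U\ni k}\Gamma_U$ is the ray spanned by $Me_k$. The first fact shows that $D$ is positive diagonal. The second shows that $M'e_k$ is a positive multiple of $DMe_k$.
\end{proof}

\begin{rem}[Nonlinear dynamics]\label{rem:nonlin}
Consider $dN_i/dt=N_if_i(w,N)$ with $f$ continuously differentiable, and a continuous branch of uninvadable equilibria. Define $z$ by $N=z^+$ and $f=-z^-$. Let $J=-\partial f/\partial N$ at $w_0$. Suppose that $J_{S\cup B}$ is a P-matrix and that $G=D_wf_B-J_{BS}J_S^{-1}D_wf_S$ is onto. Put $M=J^S_B$.

Taylor's formula and the bound $|z_B|=O(|\Phi_M(z_B)|)$ show that $z_{S\cup B}(w)-z_{S\cup B}(w_0)=O(|w-w_0|)$. Eliminating $z_S$ then gives
\[
\Phi_M(z_B(w))=G(w-w_0)+o(|w-w_0|).
\]
The proofs of Lemma~\ref{lem:cone} and of \eqref{eq:angle} use nothing more. Both therefore hold with $J$ in place of $C$.
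\end{rem}

\subsection{Identifying the compatible matrices}

\begin{lem}[Gluing]\label{lem:glue}
Suppose that $\Omega$ is covered by open sets carrying regular systems $(C',r^\alpha)$, whose maps agree on overlaps. Then $C'$ is compatible with the resulting map on $\Omega$.
\end{lem}

\begin{proof}
Take a smooth partition of unity $(\varphi_\alpha)$ subordinate to the cover, and put $r'=\sum_\alpha\varphi_\alpha r^\alpha$. At a point $w$, all the vectors $\Phi_{C'}^{-1}(r^\alpha(w))$ have the same sign pattern. The vectors with a given sign pattern form a convex set on which $\Phi_{C'}$ is linear. So $\Phi_{C'}^{-1}(r'(w))$ has that pattern too.

Let $g^\alpha$ and $g'$ be the functions $g^{S(w)}_{B(w)}$ of these systems. Each $g^\alpha$ vanishes at $w$, so $Dg'(w)=\sum_\alpha\varphi_\alpha(w)Dg^\alpha(w)$. By Lemma~\ref{lem:cone}, the matrices $Dg^\alpha(w)$ are positive diagonal multiples of a single surjective matrix. Their convex combination is onto.
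\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Necessity is Lemma~\ref{lem:cone}. For sufficiency, fix $w_0$ and write $M'=D_1MD_2$. Near $w_0$, set
\[
r'(w)=\Phi_{C'}(z(w_0))+D_1g(w),
\]
where the last term is extended by zeros outside $B$. Then $z'(w_0)=z(w_0)$ and $g'=D_1g$, so Lemma~\ref{lem:local} applies to $(C',r')$. Moreover
\[
\Phi_{M'}\big(D_2^{-1}z_B^+-D_1z_B^-\big)=D_1\Phi_M(z_B)=g' .
\]
Hence $z'_B$ has the same signs as $z_B$ near $w_0$. Lemma~\ref{lem:glue} concludes, and the construction preserves the smoothness of $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
All positive $1\times1$ matrices are equivalent, which gives (a). Scale a $2\times2$ P-matrix to unit diagonal. The remaining freedom multiplies one off-diagonal entry by some $t>0$ and divides the other by $t$. So its class is determined by $\kappa$ and the two signs.

For \eqref{eq:angle}, the rays bounding the cones $\Gamma_U$ are, in cyclic order, $-e_i,-e_j,Me_i,Me_j$. The sectors with angles $\theta_i,\theta_j,\psi_i,\psi_j$ correspond respectively to the determinants
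\begin{align*}
\det(-e_j,Me_i)&=M_{ii},&\det(Me_j,-e_i)&=M_{jj},\\
\det(-e_j,Me_j)&=M_{ij},&\det(Me_i,-e_i)&=M_{ji}.
\end{align*}
Each determinant equals $|\det G|$, times the lengths of the preimages under $G$ of its two vectors, times the sine of the angle. The positive factors cancel in $M_{ij}M_{ji}/(M_{ii}M_{jj})$.
\end{proof}

\begin{rem}[Every pattern occurs]\label{rem:real}
Draw planar regions with smooth borders that have finitely many transverse double crossings, and let $C$ be any P-matrix. Near each crossing, bend the four arcs into straight rays forming a linear image of the cones $\Gamma_U$ for $C$. An affine $r$ realises the drawing near that crossing. Near any other border point, a constant plus a defining function of the border does so. By Lemma~\ref{lem:glue}, the modified drawing is a map of $C$. In particular, every positive definite matrix has maps to which the last assertion of Theorem~\ref{thm:sym} applies, with all pairs co-occurring.
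\end{rem}

\section{From the crossings to the interaction matrix}

In this section, $\Omega$ is simply connected and we fix the simple map of a regular system. The matrix $C$ is any P-matrix, not necessarily the one that produced the map.

A \emph{wall} is a pair $(i|S)$ such that $B(w)=\{i\}$ and $S(w)=S$ for some $w$. By Lemma~\ref{lem:local}, near a point with sets $S$ and $B$, the communities $S\cup U$ for $U\subset B$ form a cube. All edges of this cube are walls, and all its squares are crossing types. Distinct species have distinct ranges, since all four presence patterns occur near a common border point. Inclusion of ranges is therefore a partial order on the species.

\subsection{The crossing equations}

Let $H_S$ be $C_S^{-1}$, extended by zeros to an $n\times n$ matrix. For $i\notin S$, define
\[
u_i^S=\frac{e_i-H_SCe_i}{\sqrt{C^S_{ii}}},\qquad
v_i^S=\frac{e_i-H_S^\tp C^\tp e_i}{\sqrt{C^S_{ii}}}.
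\]
These vectors vanish outside $S\cup\{i\}$, while $Cu_i^S$ and $C^\tp v_i^S$ vanish on $S$. Together with the value of the $i$th coordinate, these properties characterise them. Block inversion gives
\begin{equation}\label{eq:H}
H_{S\cup\{i\}}-H_S=u_i^S(v_i^S)^\tp .
\end{equation}
We have $(Cu_i^S)_j=C^S_{ji}/\sqrt{C^S_{ii}}$ for $j\notin S$, and $C^{S\cup\{j\}}_{ii}=C^S_{ii}(1-\kappa^S_{ij})$. The characterisation then gives
\begin{equation}\label{eq:uv}
u_i^{S\cup\{j\}}=\frac{u_i^S-a^S_{ji}u_j^S}{\sqrt{1-\kappa^S_{ij}}},\qquad
v_i^{S\cup\{j\}}=\frac{v_i^S-a^S_{ij}v_j^S}{\sqrt{1-\kappa^S_{ij}}}.
\end{equation}

We say that numbers $x_i^S$, one for each wall, solve the \emph{crossing equations} if
\begin{equation}\label{eq:cross}
x_i^{S\cup\{j\}}=\frac{x_i^S-a^S_{ji}x_j^S}{\sqrt{1-\kappa^S_{ij}}}
\end{equation}
for every crossing type $(ij|S)$ and both orders of $i,j$. Each coordinate of $u$ is a solution. The next lemma, which is the key step, shows that these coordinates can be recognised by their supports.

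\begin{lem}[Solutions supported on one range]\label{lem:key}
Fix a species $m$. Suppose that $x$ solves the crossing equations and that $x_i^S=0$ whenever $m\notin S\cup\{i\}$. Then there is $t\in\R^n$ such that $x_i^S=t^\tp u_i^S$ for every wall, and $t_k=0$ unless $R_k\subset R_m$.
\end{lem}

\begin{proof}
\emph{Step 1: a potential.} Attach the vector $x_i^Sv_i^S$ to each wall. At a crossing $(ij|S)$, dropping the superscript $S$, equations \eqref{eq:uv} and \eqref{eq:cross} give
\[
x_jv_j+x_i^{S\cup\{j\}}v_i^{S\cup\{j\}}
=\frac{x_iv_i+x_jv_j-a_{ij}x_iv_j-a_{ji}x_jv_i}{1-\kappa_{ij}} .
\]
The right side is symmetric in $i$ and $j$. So the two paths around each square have the same sum.

It follows that on the cube of communities near any point, there is a function with increment $x_i^Sv_i^S$ from $S$ to $S\cup\{i\}$. It is unique up to an additive constant. Composing it with $w\mapsto S(w)$ gives a local potential. Two local potentials differ by a locally constant function on their overlap. Since $\Omega$ is simply connected, the monodromy theorem gives $P:\Omega\to\R^n$ that agrees near every point with a local potential.

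\emph{Step 2: absent species.} Near a point of $A_m$, all increments vanish. As $A_m$ is connected, we may normalise $P=0$ on $A_m$. Near a point of $A_k$, all increments have zero $k$th coordinate. So $P_k$ is constant on $A_k$, and the constant is zero because $A_k$ meets $A_m$.

\emph{Step 3: present species.} Near a point of $R_k$, every wall $(i|S)$ has $k\in S$, so $(C^\tp v_i^S)_k=0$. As $R_k$ is connected, $(C^\tp P)_k$ equals a constant $t_k$ on $R_k$. If $R_k\not\subset R_m$, then the open set $R_k$ meets $A_m$ by Lemma~\ref{lem:local}. In that case $t_k=0$.

\emph{Step 4: conclusion.} Take a point off the borders, with community $S$. By Step 2, $P$ vanishes outside $S$. By Step 3, $(C^\tp P)_S=t_S$. Hence $P=H_S^\tp t$. Comparing the two sides of a wall and using \eqref{eq:H}, we obtain
\[
x_i^Sv_i^S=(H_{S\cup\{i\}}-H_S)^\tp t=(t^\tp u_i^S)\,v_i^S .
\]
Since $v_i^S\ne0$, the result follows.
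\end{proof}

\subsection{Rigidity}

Call a matrix $Q$ \emph{adapted} if its diagonal is positive and $Q_{kj}=0$ unless $R_j\subset R_k$. Adapted matrices are triangular for a suitable ordering of the species, and they form a group. If $S$ is a community and $j\in S$, then column $j$ of an adapted matrix vanishes outside $S$.

\begin{prop}[Rigidity]\label{prop:rigid}
Suppose that two P-matrices $C$ and $C'$ have the same $a^S_{ij}$ and $a^S_{ji}$ for every crossing type. Then there are adapted matrices $Q,\tilde Q$ such that $C'_S=(\tilde Q^\tp CQ)_S$ for every community $S$. If $C$ and $C'$ are symmetric, one can take $\tilde Q=Q$.
\end{prop}

\begin{proof}
The two matrices have the same crossing equations. Apply Lemma~\ref{lem:key} to each coordinate of $u'$. This gives a matrix $X$ with $u'=Xu$ on all walls, and $X_{mk}=0$ unless $R_k\subset R_m$.

On a wall $(m|S)$, no species $k$ with $R_k\subset R_m$ belongs to $S$. So $X_{mm}$ is the ratio of the $m$th coordinates of $u'$ and $u$ on that wall, which is positive. Thus $X$ is adapted. The same argument for the transposed matrices gives $v'=Yv$ with $Y$ adapted. In the symmetric case $u=v$ and $u'=v'$, so we take $Y=X$.

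By \eqref{eq:H}, the matrix $H'_S-XH_SY^\tp$ does not change across walls. As $\Omega$ is connected, it is the same for all communities. Its row $m$ vanishes for any community without $m$, and such a community exists. Hence $H'_S=XH_SY^\tp$ for all communities. Inverting the block on $S$ gives the claim with $Q=X^{-1}$ and $\tilde Q=Y^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $C'$ be symmetric and compatible. At each crossing, Theorem~\ref{thm:all} shows that $C$ and $C'$ have the same $\kappa^S_{ij}$ and the same signs. By symmetry they have the same $a^S_{ij}$. Proposition~\ref{prop:rigid} gives the required $Q$.

Conversely, suppose that such a $Q$ exists. Fix $w$, with sets $S$ and $B$. All the sets $S\cup U$ with $U\subset B$ are communities. Therefore $C'_{S\cup B}=Q_{S\cup B}^\tp C_{S\cup B}Q_{S\cup B}$, and
\[
Q_{S\cup B}=\begin{pmatrix}Q_S&*\\0&D\end{pmatrix}
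\]
with $D$ positive diagonal. Taking Schur complements gives $(C')^S_B=DC^S_BD$. By Theorem~\ref{thm:all}, $C'$ is compatible.

Without nested ranges, $Q$ is diagonal, so the normalised coefficients of co-occurring pairs are determined. The coefficient of any other pair can be perturbed while keeping the matrix positive definite and compatible.
\end{proof}

If $\epsilon_iC_{ij}=\epsilon_jC_{ji}$ for given signs, Schur complements satisfy the same relation. Then $|a^S_{ij}|=|\kappa^S_{ij}|^{1/2}$, and Proposition~\ref{prop:rigid} applies in the same way. This proves the extension stated after Theorem~\ref{thm:sym}.

\begin{rem}[Reconstruction]\label{rem:algo}
Let $C$ be symmetric, with no nested ranges. For each $m$, the homogeneous linear system of Lemma~\ref{lem:key} has a one-dimensional space of solutions. Choose a solution that is positive on the walls $(m|S)$. It is the $m$th coordinate of $u$, up to a positive factor. Summing \eqref{eq:H} along a path from $A_m$ to a community $S$ gives row $m$ of $H_S$, up to these factors. Inverting and normalising the diagonal recovers the normalised $C_S$.
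\end{rem}

\section{Directed interactions}

\begin{proof}[Proof of Theorem~\ref{thm:dir}(a)]
Choose one crossing type $(1j|S)$ for each $j\neq1$. For each pair $j,k\ne1$, choose two types $(jk|S)$, one with $1\in S$ and one with $1\notin S$. There are finitely many such choices, so it suffices to treat one. Let $F(C)\in\R^{(n-1)^2}$ be the list of the corresponding values of $\kappa$. It is a rational function of $C$, invariant under scaling rows and columns by non-zero numbers. Compatible matrices have the same value of $F$.

A matrix without zero entries can be scaled so that $C_{jj}=C_{1j}=1$ for all $j$. This leaves $(n-1)^2$ free entries, and each normal form corresponds to finitely many equivalence classes. Write these entries as $C_{j1}=\varepsilon b_j$ and $C_{jk}=\varepsilon c_{jk}$. As $\varepsilon\to0$, with convergence of the derivatives in $(b,c)$,
\[
\varepsilon^{-1}\kappa^S_{1j}\to b_j,\qquad
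\varepsilon^{-2}\kappa^S_{jk}\to
\begin{cases}
c_{jk}c_{kj}&\text{if }1\notin S,\\
(c_{jk}-b_j)(c_{kj}-b_k)&\text{if }1\in S.
\end{cases}
\]
The limiting Jacobian matrix is block triangular. Its determinant is $\pm\prod_{1<j<k}(b_kc_{jk}-b_jc_{kj})$. So the Jacobian of $F$ on normal forms is not identically zero.

Next consider matrices with a given pattern of zeros, containing at least one zero. We can scale to $1$ the diagonal and one entry for each edge of a spanning forest of the interaction graph. Fewer than $(n-1)^2$ free entries remain. The values of $F$ on these matrices thus form a null set. By Sard's theorem, so do its critical values on normal forms.

Since the Jacobian vanishes only on a null set, $F(C)$ avoids both sets for almost every $C$. The compatible normal forms then lie in a discrete semi-algebraic set, which is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}(b)]
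Take $C$ with diagonal close to $1$ and off-diagonal entries in $(\varepsilon,2\varepsilon)$, where $\varepsilon$ is small. All net effects are then positive. Since $(C^\tp)^S=(C^S)^\tp$, Corollary~\ref{cor}(b) shows that $C^\tp$ is compatible with every planar map of $C$. The ratio $C_{12}C_{23}C_{31}/(C_{21}C_{32}C_{13})$ is invariant under equivalence and is inverted by transposition. It suffices to require that it differ from $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}(c)]
At a point $w$ with sets $S$ and $B$, Theorem~\ref{thm:all} gives $(C')^S_B=D_1C^S_BD_2$. Put $\tau_k(w)=\sqrt{(D_1)_{kk}/(D_2)_{kk}}$ for $k\in B$. Further Schur complements preserve the relation. So, for distinct $i,j\in B$ and $U\subset B\setminus\{i,j\}$,
\[
(a')^{S\cup U}_{ij}=\frac{\tau_i(w)}{\tau_j(w)}\,a^{S\cup U}_{ij}.
\]
By the non-vanishing assumption, the ratio $t_{ij}(w)=\tau_i(w)/\tau_j(w)$ does not depend on the choice of $D_1,D_2$. The same diagonal entries serve at nearby points, so $t_{ij}$ is locally constant on $\partial R_i\cap\partial R_j$. That set is connected, so $t_{ij}$ is constant.

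We have $t_{ij}t_{ji}=1$ on each edge of the border complex, and $t_{ij}t_{jk}t_{ki}=1$ on each triangle. The components are simply connected, so $t_{ij}=\tau_i/\tau_j$ for positive constants $\tau_i$. The matrix with entries $C'_{ij}\tau_j/\tau_i$ then has the same normalised net effects as $C$ at every crossing. Proposition~\ref{prop:rigid} applies, and adapted matrices are diagonal because no ranges are nested.
\end{proof}

\section{Model inference}

\subsection{Upper bound}

We prove Theorem~\ref{thm:rate}(a), using local comparisons on thin sets as in boundary estimation (Korostelev and Tsybakov, 1993). Put $h=\delta^{1/3}$. All implicit constants depend only on $n,K,\eta$. On $\Theta_K$, the functions $z$ and the maps $\Phi_M^{\pm1}$ are uniformly Lipschitz.

\paragraph{Step 1: the records.}
We use the relative deviation inequality for classes of sets of finite Vapnik--Chervonenkis dimension (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/L$, the empirical frequency of every set of the class differs from its probability $p$ by $O(\sqrt{p\log L/L}+\log L/L)$.

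Apply it to the events that a site lies in a given triangle and that its record of species $k$ is right, or is wrong. The two probabilities differ by at least $1-2\eta$ times the probability of the triangle. For $c_0$ large, right records are therefore a strict majority in every triangle of area at least $\delta$, for every $k$. On this event the true system is admissible, and every admissible system satisfies
\begin{equation}\label{eq:star}
\text{no triangle of area at least $\delta$ lies in $R_k\cap A'_k$ or in $A_k\cap R'_k$.}
\end{equation}

\paragraph{Step 2: locating a crossing.}
Fix a true crossing of type $(ij|S)$ at distance at least $1/K$ from $\partial\Omega$. Take it as the origin and put $B=\{i,j\}$. By (iii), $|z_k(0)|>1/K$ for $k\notin B$. By \eqref{eq:local}, $z_B=\zeta+O(|w|^2)$, where $\zeta(w)=\Phi_M^{-1}(Gw)$ is uniformly bi-Lipschitz.

For $k\in B$, both $R_k$ and $A_k$ thus contain triangles of area $\delta$ within distance $O(\sqrt\delta)$ of the origin. By \eqref{eq:star}, $z'_k$ vanishes within that distance, so $z'_k(0)=O(h^{3/2})$. Condition (iii) now forces $|z'_k(0)|>1/K$ for $k\notin B$. By \eqref{eq:star}, these coordinates have the true signs.

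So \eqref{eq:local} holds for the admissible system on a ball of fixed radius, with $M'=(C')^S_B$. The matrix $G'=Dg'(0)$ has a bounded inverse. For $|w|\le3h$ we get
\[
z_B=\zeta+O(h^2),\qquad z'_B=\zeta'+O(h^2),
\]
where $\zeta'(w)=\Phi_{M'}^{-1}(G'(w-w'))$ and $w'=-(G')^{-1}g'(0)=O(h^{3/2})$.

\paragraph{Step 3: the angles.}
Rescale space by $1/h$ and fix $k\in B$. The sets $\{\zeta_k>0\}$ and $\{\zeta'_k>0\}$ are sectors. Their openings are bounded away from $0$ and $2\pi$, and their vertices are $O(h^{1/2})$ apart. Moreover, $|\zeta_k|$ and $|\zeta'_k|$ are comparable to the distances to the boundaries of the sectors. By \eqref{eq:star}, there is a constant $c_3$ such that, in the disc of radius $3$, their symmetric difference contains no triangle of area $h$ at distance at least $c_3h$ from both boundaries.

Let $\phi$ be the angle between two corresponding boundary rays. It tends to $0$ uniformly as $h\to0$. Otherwise a subsequence would converge to two different sectors with the same vertex, whose difference contains a fixed triangle.

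Between distances $1$ and $2$ from the origin, the signed gap between the two rays is affine with slope $\pm\tan\phi$. On a quarter of this stretch it is at least $\phi/4$ in absolute value. The gap therefore contains a triangle whose area and distance to both boundaries are at least a constant times $\phi$. Hence $\phi=O(h)$.

The angles in \eqref{eq:angle} thus agree up to $O(h)$. In both systems, $\sin\theta_i$ and $\sin\theta_j$ are bounded below. Also $\sin\psi_i$ and $\sin\psi_j$ equal the net effect times factors bounded above and below, by the proof of Corollary~\ref{cor}. The function $(x,y)\mapsto\operatorname{sign}(x)\sqrt{xy}$ is Lipschitz on such a double cone. So $(a')^S_{ij}=a^S_{ij}+O(h)$ for every true crossing type.

\paragraph{Step 4: the matrix.}
For each $m$, consider the linear system of Lemma~\ref{lem:key} for the true map. Its solution space is one-dimensional for every matrix satisfying (i). These matrices form a compact set, and there are finitely many possible lists of walls and crossing types. So the smallest non-zero singular value of the system is bounded below.

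By \eqref{eq:uv} and Step 3, the $m$th coordinate of $u'$ solves the system for $C$ up to $O(h)$. Hence $u'=\Lambda u+O(h)$ on all true walls, for a diagonal matrix $\Lambda$. The walls $(m|S)$ show that its entries are bounded above and below by positive constants. Summing \eqref{eq:H} as in Proposition~\ref{prop:rigid} gives $H'_S=\Lambda H_S\Lambda+O(h)$ for every true community. Thus $C'_S=\Lambda_S^{-1}C_S\Lambda_S^{-1}+O(h)$. The unit diagonals force $\Lambda=I+O(h)$, which proves (a). \qed

\subsection{Lower bound}

We prove Theorem~\ref{thm:rate}(b). It suffices to treat two species. Any others can be given no interactions and small disjoint circular ranges inside the negative quadrant.

The first system is $C=I$, $r(w)=w$. For the second, fix a smooth $\sigma_0$ with $\sigma_0(t)=t^+$ for $|t|\ge1$. For small $h>0$, put $\sigma(t)=h\sigma_0(t/h)$ and
\[
C'=\begin{pmatrix}1&h\\h&1\end{pmatrix},\qquad
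r'(w)=\big(w_1+h\sigma(w_2),\;w_2+h\sigma(w_1)\big).
\]
The second derivatives of $r'$ are bounded uniformly in $h$. The equation $r'=\Phi_{C'}(z')$ reads
\[
z'_1-w_1=h\big(\sigma(w_2)-w_2^+\big)+h\big(w_2^+-(z'_2)^+\big),
\]
together with the symmetric equation. Hence $z'-w$ is $O(h^2)$ and has Lipschitz constant $O(h)$. The borders are therefore Lipschitz graphs close to the axes, and both systems lie in $\Theta_K$ for $K$ large.

The last term in the display is $O(h^3)$, and the preceding one vanishes for $|w_2|\ge h$. So the two ranges of species $1$ can differ only where $|w_1|=O(h^3)$, or where $|w_1|=O(h^2)$ and $|w_2|<h$. The same holds for species $2$, so the maps differ on a set of area $O(h^3)$.

The laws of the two surveys are thus at total variation distance $O(Lh^3)$. This is at most $1/2$ when $h$ is a small constant times $L^{-1/3}$. As $C'_{12}-C_{12}=h$, any estimator errs by at least $h/2$ with probability at least $1/4$ under one of the two systems. \qed

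\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barbier, M., Bunin, G. and Leibold, M.~A. (2025). Getting more by asking for less: linking species interactions to species co-distributions in metacommunities. \emph{Peer Community J.} 5, e1.
\item Bedford, T. and Cooke, R.~M. (2002). Vines: a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.
\item Blanchet, F.~G., Cazelles, K. and Gravel, D. (2020). Co-occurrence is not evidence of ecological interactions. \emph{Ecol. Lett.} 23, 1050--1063.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Chesson, P. (2018). Updates on mechanisms of maintenance of species diversity. \emph{J. Ecol.} 106, 1773--1794.
\item Connor, E.~F. and Simberloff, D. (1979). The assembly of species communities: chance or competition? \emph{Ecology} 60, 1132--1140.
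\item Diamond, J.~M. (1975). Assembly of species communities. In \emph{Ecology and Evolution of Communities}, 342--444. Harvard University Press.
\item Godsoe, W. et al. (2017). Interspecific interactions and range limits: contrasts among interaction types. \emph{Theor. Ecol.} 10, 167--179.
\item Hillert, M. (2008). \emph{Phase Equilibria, Phase Diagrams and Phase Transformations}, 2nd ed. Cambridge University Press.
\item Kenyon, R. and Pemantle, R. (2014). Principal minors and rhombus tilings. \emph{J. Phys. A} 47, 474010.
\item Korostelev, A.~P. and Tsybakov, A.~B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Liang, S. (2026). Mutual linearity in nonlinear population dynamics. arXiv:2611.14501.
\item MacArthur, R. (1970). Species packing and competitive equilibrium for many species. \emph{Theor. Popul. Biol.} 1, 1--11.
\item Ohlmann, M., Matias, C., Poggiato, G., Dray, S., Thuiller, W. and Miele, V. (2021). Quantifying the overall effect of biotic interactions on species distributions along environmental gradients. arXiv:2103.10433.
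\item Poggiato, G. et al. (2021). On the interpretations of joint modeling in community ecology. \emph{Trends Ecol. Evol.} 36, 391--401.
\item Remien, C.~H., Eckwright, M.~J. and Ridenhour, B.~J. (2021). Structural identifiability of the generalized Lotka--Volterra model for microbiome studies. \emph{R. Soc. Open Sci.} 8, 201378.
\item Rolnick, D. and K\"ording, K.~P. (2020). Reverse-engineering deep ReLU networks. \emph{Proc. ICML}. arXiv:1910.00744.
\item Samelson, H., Thrall, R.~M. and Wesler, O. (1958). A partition theorem for Euclidean $n$-space. \emph{Proc. Amer. Math. Soc.} 9, 805--807.
\item Takeuchi, Y. (1996). \emph{Global Dynamical Properties of Lotka--Volterra Systems}. World Scientific.
\end{list}

\end{document}
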